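# Clipped SGD at Every Step Size: Matching upper and lower bounds under $(L_0,L_1)$-smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

Koloskova, Hendrikx and Stich (2023) bounded the gradient norm reached by clipped SGD on non-convex $(L_0,L_1)$-smooth functions. Their theorem allows any clipping threshold $c$. It requires a step size $\eta\le[9(L_0+cL_1)]^{-1}$, and only its bias term comes with a lower bound.

We determine the worst-case expected gradient norm of the best iterate for **every** step size, threshold $c\in(0,\infty]$ and horizon, when the noise has a bounded $p$-th moment, $p\in(1,2]$. The upper and lower bounds match up to universal constants multiplying the error and $(L_0,L_1)$. In particular, (i) the term $\sqrt{\eta cL_1}\,\sigma$ of the earlier theorem can be deleted, and the remaining terms are tight; (ii) beyond the earlier step-size limit, the noise floor grows exponentially in $\eta cL_1$ and then saturates; (iii) under bounded variance, we obtain the exact order of the iteration complexity as a function of $c$, including unclipped SGD.

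## 1 Introduction

We study the problem
$$\min_{x\in\mathbb R^d}\ \{f(x):=\mathbb E_\xi[f_\xi(x)]\},$$
where $f$ need not be convex. Clipped SGD draws independent samples $\xi_t$ and iterates
$$x_{t+1}=x_t-\eta\,\mathrm{clip}_c(\nabla f_{\xi_t}(x_t)),\qquad \mathrm{clip}_c(v)=\min\{1,c/\|v\|\}\,v. \tag{1}$$
The value $c=\infty$ gives plain SGD.

Suppose that $f$ is $(L_0,L_1)$-smooth, the variance is at most $\sigma^2$, and $f(x_0)-\inf f\le F$. Theorem 3.3 of Koloskova et al. (2023) states that, for $\eta\le[9(L_0+cL_1)]^{-1}$,
$$\min_{t}\mathbb E\|\nabla f(x_t)\|=O\Big(\min\Big\{\sigma,\frac{\sigma^2}c\Big\}+\sqrt{\eta(L_0+cL_1)}\,\sigma+\sqrt{\frac F{\eta T}}+\frac F{\eta cT}\Big). \tag{2}$$

As $c$ grows, the second term grows and the permitted step size tends to zero. Yet SGD without clipping does converge on this class, in probability (Li et al., 2023). So (2) does not describe the method at large thresholds, and it cannot tell us how much clipping gains.

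This paper removes the step-size condition and matches every term of the resulting bound. The contributions are as follows.

- We characterize the worst-case best-iterate error of (1) for all $\eta$, $c$ and $T$ (Theorem 3.3). The hard instances are two-dimensional and have additive noise.
- In the step-size range of (2), and in its error measure, we find the exact order of the error (Corollary 3.6). It can be smaller than (2) by an unbounded factor.
- We show that (2) cannot be extended to long steps in its own error measure: $\mathbb E\|\nabla f(x_t)\|$ can grow exponentially under arbitrarily small noise (Proposition 3.2).
- We compute the iteration complexity for a prescribed threshold and the best step size (Corollary 3.7). With $\kappa=L_1^2F/(L_0+L_1\epsilon)$, switching clipping off multiplies the noise-dependent part of the complexity by $\Theta(\kappa/\log^2(1+\sqrt\kappa))$.

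**Table 1.** Non-convex guarantees for iteration (1).

| reference | smoothness | noise | threshold | step size |
|---|---|---|---|---|
| Koloskova et al. (2023) | $(L_0,L_1)$ | $p=2$ | any finite | $\le[9(L_0+cL_1)]^{-1}$ |
| Li et al. (2023) | generalized | $p=2$ | $\infty$ | small, depends on $T$ |
| Khah et al. (2025) | $L$ | $p\in(1,2]$ | any finite | small, depends on $T$ |
| El Bakkali El Kadi et al. (2026) | $(L_0,L_1)$ | $p\in(1,2]$ | tuned | tuned |
| Lobanov and Koloskova (2026) | $(L_0,L_1)$ | strong growth, batches | any finite | $\le[9(L_0+cL_1)]^{-1}$ |
| **this paper** (two-sided) | $(L_0,L_1)$ | $p\in(1,2]$ | any in $(0,\infty]$ | **any** |

### 1.1 Main assumptions

Fix $F>0$, $\sigma\ge0$, $p\in(1,2]$, and $L_0,L_1\ge0$ not both zero. We always assume $f(x_0)-\inf f\le F$.

**Assumption 1.1 ($(L_0,L_1)$-smoothness; Zhang et al., 2020a,b).** The function $f$ is differentiable, and whenever $\|x-y\|\le1/L_1$,
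$$\|\nabla f(x)-\nabla f(y)\|\le(L_0+L_1\|\nabla f(x)\|)\|x-y\|.$$

**Assumption 1.2 (Bounded $p$-th moment).** For all $x$, we have $\mathbb E\nabla f_\xi(x)=\nabla f(x)$ and $\mathbb E\|\nabla f_\xi(x)-\nabla f(x)\|^p\le\sigma^p$.

**Worst-case error.** We study
$$\mathcal W(L_0,L_1)=\sup\ \mathbb E\min_{0\le t<T}\|\nabla f(x_t)\|,$$
where the supremum is over all dimensions and all problems satisfying the assumptions. Let $G$ be the positive root of $G^2=F(L_0+L_1G)$. Then
$$\max\{\sqrt{L_0F},L_1F\}\le G\le\sqrt{L_0F}+L_1F.$$
Lemma A.1 gives $\|\nabla f(x_0)\|\le2G$, so an error of order $G$ means that no progress is guaranteed.

**Constants.** The symbols $O$, $\Theta$ and $\lesssim$ hide universal constants, which do not depend on $p$ or $d$. We write $\mathcal W\simeq\mathcal E$ if there is a universal $K$ such that, for all values of all parameters,
$$K^{-1}\mathcal E(L_0/K,L_1/K)\le\mathcal W(L_0,L_1)\le K\,\mathcal E(KL_0,KL_1).$$
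The inner constants are needed because our formula has a jump and an exponential.

### 1.2 Related work

**Clipping with a given threshold.** The closest work is Koloskova et al. (2023). Lobanov and Koloskova (2026) extend it to strong growth noise under the same step-size condition. Khah et al. (2025) prove high-probability bounds at any threshold for $L$-smooth functions and heavy-tailed noise.

**Tuned parameters.** El Bakkali El Kadi et al. (2026) obtain high-probability rates under $(L_0,L_1)$-smoothness, whose leading non-convex term is free of $L_1$. Their lower bound concerns convex problems. Liang and Luo (2026) determine the oracle complexity of our class and attain it with mini-batch normalized SGD. For $p=2$ and $\epsilon\le\sigma$, it is $\Theta(F\sigma^2(L_0+L_1\epsilon)/\epsilon^4)$. These results describe well-tuned methods, whereas we ask what (1) does at each pair $(\eta,c)$.

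**Unclipped methods.** Zhang et al. (2020b) separate gradient descent from clipped gradient descent with an exponentially growing objective. Li et al. (2023) analyze plain SGD by stopping when the function value or the noise becomes large, and we borrow this device. Wang et al. (2024) give instances on which unclipped SGD with momentum fails to converge.

**Lower bounds for SGD.** The idea that noise can keep restoring the objective value appears in Drori and Shamir (2020). Fatkhullin et al. (2025) use a rare sample to carry SGD over a barrier onto a slope. Both papers treat $L$-smooth functions without clipping. Our staircase instance builds on these ideas, with exponentially shaped stairs.

## 2 Deterministic Setting

With exact gradients, the method can fail by moving too slowly or by overshooting. The error caused by overshooting is
$$\omega=\begin{cases}G&\text{if }\eta L_1\min\{c,G\}\ge1,\\ \eta cL_0&\text{if }\eta L_1\min\{c,G\}<1\text{ and }\eta L_0\ge1,\\ 0&\text{otherwise.}\end{cases}$$

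**Theorem 2.1.** If $\sigma=0$, then for all $\eta>0$, $c\in(0,\infty]$ and $T\ge1$,
$$\mathcal W\simeq\min\Big\{G,\ \omega+\sqrt{\frac F{\eta T}}+\frac F{\eta cT}\Big\}.$$

This is the case $\sigma=0$ of Theorem 3.3.

**Comparison to the prior work.** The last two terms are those of (2), so both are tight. The two parts of the condition $\eta\lesssim1/(L_0+cL_1)$ play different roles. Exceeding $1/L_0$ costs an additive $\eta cL_0$. Exceeding $1/(cL_1)$ by a large enough constant prevents all progress if $c\le G$. If $c>G$, the true limit is the larger value $1/(GL_1)$.

## 3 Stochastic Functions

### 3.1 Unavoidable errors introduced by the noise

For $z>0$, let
$$q(z)=\min\{1,(\sigma/z)^p\},\qquad a(z)=\eta\,q(z)\,z^2e^{\eta L_1z}.$$
Define the *bias* $b$ and the *noise floor* $\nu$ by
$$b=\min\Big\{\sigma,\frac{\sigma^p}{c^{p-1}}\Big\},\qquad \nu=\sup_{0<z\le c}\ \min\Big\{\sqrt{\frac{Fq(z)}\eta},\ \sqrt{L_0a(z)}+L_1a(z)\Big\}. \tag{3}$$
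For $c=\infty$, we have $b=0$ and $z$ ranges over $(0,\infty)$. Finally, set
$$\mathcal E(L_0,L_1)=\min\Big\{G,\ b+\nu+\omega+\sqrt{\frac F{\eta T}}+\frac F{\eta cT}\Big\}.$$

The formula for $\nu$ expresses a balance. At gradient norm $\gamma$, a typical step lowers $f$ by about $\eta\gamma^2$. A noise sample of size $z$ has probability up to $q(z)$, and it can raise $f$ by about
$$D_\gamma(z)=(L_0+L_1\gamma)\,\eta^2z^2e^{\eta L_1z}. \tag{4}$$
For the best iterate, it turns out that a rise larger than $F$ does no more harm than a rise of $F$. So $\nu$ is, up to a constant, the level at which $\eta\gamma^2$ equals $\sup_{z\le c}q(z)\min\{F,D_\gamma(z)\}$.

**Theorem 3.1 (Lower bound).** There is a universal $K$ with the following property. For all parameter values, there is a $(KL_0,KL_1)$-smooth problem on $\mathbb R^2$ with $f_\xi(x)=f(x)+\langle\xi,x\rangle$, satisfying Assumption 1.2, such that
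$$\Pr\Big[\min_{t<T}\|\nabla f(x_t)\|\ge\mathcal E(L_0,L_1)/K\Big]\ge\tfrac12 .$$

*Proof sketch.* Each term has its own instance. For $\nu$, the function is linear in the first coordinate and a staircase in the second. Ordinary samples descend the linear slope, while a rare sample climbs exactly one stair. The climbs outweigh the descent, so the gradient never becomes small. The full proof is in Appendices B and C.5. ∎

The next result explains why the minimum in $\mathcal W$ is inside the expectation.

**Proposition 3.2 (Divergence in mean).** There is a universal $K$ such that the following holds. Let $\sigma>0$, $c<\infty$ and $n:=\lfloor\eta cL_1/K\rfloor\ge1$. Then there are a $(0,L_1)$-smooth problem satisfying Assumption 1.2 and a finite $t_0$ such that
$$\mathbb E\|\nabla f(x_t)\|\ge\frac{L_1F}{2K}\,e^{nt}\Big(\frac{q(c)}2\Big)^{\min\{t,t_0\}}\qquad\text{for all }t\ge0.$$

Thus the time-averaged gradient norm can diverge in mean once $\eta cL_1\ge K$. If also $e^nq(c)\ge2$, then $\min_t\mathbb E\|\nabla f(x_t)\|\ge L_1F/(2K)$. For any fixed $\eta$ and $L_1>0$, this extra condition holds at all large $c$.

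### 3.2 Convergence results

Our main theorem says that Theorem 3.1 accounts for every source of error.

**Theorem 3.3 (Main theorem).** For all $\eta>0$, $c\in(0,\infty]$ and $T\ge1$,
$$\boxed{\ \mathcal W\ \simeq\ \min\Big\{G,\ b+\nu+\omega+\sqrt{\frac F{\eta T}}+\frac F{\eta cT}\Big\}.\ }$$

The upper bound combines two results, both under Assumptions 1.1 and 1.2. The first holds in a stronger error measure than (2).

**Theorem 3.4 (Short steps).** Let $c<\infty$ and $\eta cL_1\le1/8$. Put $V=q(c)c^2$ and $\omega_0=\eta cL_0\,\mathbf 1\{\eta L_0>1/8\}$. Then
$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(x_t)\|\lesssim b+\sqrt{\eta L_0V}+\omega_0+\sqrt{\frac F{\eta T}}+\frac F{\eta cT}.$$

**Theorem 3.5 (Large thresholds).** Let $8G\le c\le\infty$ and $\eta(L_0+L_1G)\le1/64$. Let $\nu'$ be the value of $\nu$ at $(16L_0,16L_1)$. Then
$$\mathbb E\min_{t<T}\|\nabla f(x_t)\|\le8b+64\nu'+\sqrt{\frac{2F}{\eta T}}.$$

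*Proof sketch (Theorem 3.5).* Here one step may be much longer than $1/L_1$, and $f$ need not decrease in expectation. We stop the process when $f-\inf f$ exceeds $2F$, or when a sample could raise $f$ by more than $F$. At gradient norm $g_t$, one step adds $O(\eta\nu'g_t/F)$ to the probability of stopping. Stopping costs at most $g_t$, since that value has already been observed. The total cost is therefore $O(\eta\nu'\,\mathbb E\sum_t g_t^2/F)$. The descent argument bounds this by $O(\nu')$, uniformly in $T$. Complete proofs of Theorems 3.3–3.5 are in Appendix C. ∎

**Comparison to the prior work.** In the setting of (2), no rescaling of $(L_0,L_1)$ is needed, and the error measure can be kept.

**Corollary 3.6.** Let $p=2$, $c<\infty$ and $\eta\le[9(L_0+cL_1)]^{-1}$. The worst-case value of $\min_{t<T}\mathbb E\|\nabla f(x_t)\|$ is
$$\Theta\Big(\min\Big\{G,\ \min\Big\{\sigma,\frac{\sigma^2}c\Big\}+\sqrt{\eta L_0}\,\sigma+\sqrt{\frac F{\eta T}}+\frac F{\eta cT}\Big\}\Big).$$

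For example, take $L_0=0$, $\eta=1/(9cL_1)$ and $T\to\infty$. Then (2) is of order $\sigma$ for every $c$, while the true error is $O(\sigma^2/c)$.

For longer steps, put $k=\eta cL_1$, with $p=2$ and $c\ge\sigma$. At $z=c$, the second entry of the minimum in (3) equals
$$\sqrt{\eta L_0}\,\sigma\,e^{k/2}+\frac{\sigma^2}c\,ke^k .$$
Both familiar floors are thus amplified exponentially in $k$, until the first entry of the minimum takes over.

### 3.3 Iteration complexity for a prescribed threshold

Let $T^\star(\epsilon)$ be the least $T$ for which some step size gives $\mathcal W\le\epsilon$. We treat bounded variance with $\epsilon$ small compared to $\sigma$ and $G$. By Theorem 3.1, the target is then reachable only if $c\gtrsim\sigma^2/\epsilon$.

**Corollary 3.7.** There is a universal $C$ such that the following holds. Let $p=2$, $L_1>0$, $0<C\epsilon\le\min\{\sigma,G\}$ and $C\sigma^2/\epsilon\le c\le\infty$. Put
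$$\lambda=\frac{\sigma^2(L_0+L_1\epsilon)}{\epsilon^2},\qquad\kappa=\frac{L_1^2F}{L_0+L_1\epsilon}.$$
Then
$$T^\star(\epsilon)=\Theta\left(\frac F{\epsilon^2}\left[L_1\min\{c,G\}+\min\Big\{\frac{cL_1}{\log(1+cL_1/\lambda)},\ \frac{\lambda\kappa}{\log^2(1+\sqrt\kappa)}\Big\}\right]\right). \tag{5}$$
For $c=\infty$, the first entry of the last minimum is read as $\infty$.

For $c\lesssim\lambda/L_1$, this is $\Theta(F\lambda/\epsilon^2)$, the oracle complexity found by Liang and Luo (2026). The bound (2) gives only $O(F\sigma^2(L_0+cL_1)/\epsilon^4)$, which is unbounded in $c$.

**Comparison to the unclipped SGD.** At $c=\infty$, (5) becomes
$$T^\star_{\rm SGD}(\epsilon)=\Theta\Big(\frac{FL_1G}{\epsilon^2}+\frac{\sigma^2L_1^2F^2}{\epsilon^4\log^2(1+\sqrt\kappa)}\Big).$$
The second term equals the optimal complexity times $\kappa/\log^2(1+\sqrt\kappa)$. The logarithm is present in both the upper and the lower bound.

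## 4 Conclusion

We have characterized the worst-case best-iterate error of clipped SGD for all constant step sizes and thresholds. The error has four causes: slow progress, overshooting, clipping bias, and rare samples that climb the objective.

Three limitations remain. We do not identify the constant in the exponent of (3). For long steps, the guarantee concerns the best iterate, which the method does not itself identify. Time-varying parameters and momentum are not covered.

## A Implications of $(L_0,L_1)$-smoothness

By the definition of $G$, for $\gamma\ge0$,
$$\gamma\le G\iff\gamma^2\le F(L_0+L_1\gamma). \tag{6}$$

**Lemma A.1.** Let $f$ satisfy Assumption 1.1. Put $g=\|\nabla f(x)\|$, $\ell=L_0+L_1g$ and $r=\|y-x\|$.

(a) We have $f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\frac12\ell r^2e^{L_1r}$. If $L_1r\le1$, the exponential can be omitted.

(b) We have $g^2\le2\ell\,(f(x)-\inf f)$. If $f(x)-\inf f\le jF$ with $j\ge1$, then $g\le2jG$.

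*Proof.* These facts are standard. For (a), cut the segment into $n\ge L_1r$ equal pieces. Let $\delta_i$ be the distance between $\nabla f(x)$ and the gradient at the $i$-th division point. Then $\delta_{i+1}\le\delta_i+(\ell+L_1\delta_i)r/n$, so $\|\nabla f(y)-\nabla f(x)\|\le\ell re^{L_1r}$. Integrate this bound along the segment. If $L_1r\le1$, integrate Assumption 1.1 instead.

For (b), assume $g>0$ and take $y=x-\nabla f(x)/\ell$, for which $L_1r\le1$. The last claim follows from (6) with $\gamma=g/(2j)$. ∎

In the constructions below, gradients are locally Lipschitz. We write $\|\nabla^2f(x)\|$ for $\limsup_{y\to x}\|\nabla f(y)-\nabla f(x)\|/\|y-x\|$.

**Lemma A.2.** If $\nabla f$ is locally Lipschitz and $\|\nabla^2f\|\le M_0+M_1\|\nabla f\|$ everywhere, then $f$ is $(2M_0,2M_1)$-smooth.

*Proof.* Grönwall's inequality along a segment of length $r$ gives
$$\|\nabla f(y)-\nabla f(x)\|\le(M_0+M_1\|\nabla f(x)\|)\,re^{M_1r}.$$
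For $r\le1/(2M_1)$, the exponential is less than $2$. ∎

## B Deterministic proofs

The upper bound of Theorem 2.1 is contained in Appendix C. Here we build the noiseless hard instances. All hard instances start at $x_0=0\in\mathbb R^2$, and we write points as $x=(x^{(1)},x^{(2)})$.

### B.1 Making an instance bounded below

Call $u:\mathbb R^2\to\mathbb R$ *admissible* if $u(0)=0$, $\nabla u$ is locally Lipschitz, and for a universal $A\ge1$,
$$\|\nabla u\|\le AG,\qquad\|\nabla^2u\|\le A(L_0+L_1\|\nabla u\|).$$

**Lemma B.1.** If $u$ is admissible, there is a $(6A^2L_0,6A^2L_1)$-smooth $f>0$ with $f(0)=F$ and $\nabla f=\nabla u$ on $\{u\ge-F/2\}$.

*Proof.* Let $f=\varphi\circ u$, where $\varphi(s)=F+s$ for $s\ge-F/2$ and $\varphi(s)=\frac F2e^{1+2s/F}$ otherwise. Then $0<\varphi'\le1$ and $|\varphi''|\le2\varphi'/F$. Applying (6) to $\|\nabla u\|/A$ gives $\|\nabla u\|^2\le A^2F(L_0+L_1\|\nabla u\|)$. Hence
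$$\|\nabla^2f\|\le\varphi'\Big(\frac2F\|\nabla u\|^2+\|\nabla^2u\|\Big)\le3A^2\varphi'\,(L_0+L_1\|\nabla u\|)\le3A^2(L_0+L_1\|\nabla f\|).$$
Now apply Lemma A.2. ∎

With the same additive noise, the runs on $u$ and on $f$ coincide as long as $u(x_t)\ge-F/2$. It therefore suffices to construct $u$.

### B.2 Slow progress

Use no noise and $u(x)=\gamma x^{(1)}$, where
$$\gamma=\min\Big\{G,\ \max\Big\{\sqrt{\frac F{2\eta T}},\frac F{2\eta cT}\Big\}\Big\}.$$
This $u$ is admissible. In $T$ steps it decreases by $T\eta\gamma\min\{\gamma,c\}\le F/2$. So $\|\nabla f(x_t)\|=\gamma$ for all $t<T$.

### B.3 Overshooting

We first construct a function without critical points that gradient descent can climb.

Fix a smooth $\vartheta:[0,\infty)\to[0,\pi]$ equal to $\pi$ on $[0,1/8]$ and to $0$ on $[1/4,\infty)$. For each $j\in\mathbb Z$ and $\rho\le1/4$, let $\Phi$ rotate the circle of radius $\rho$ about $je_1$ by the angle $\vartheta(\rho)$. Elsewhere, let $\Phi$ be the identity. Then $\Phi$ is a diffeomorphism, since the opposite rotations invert it.

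Let $w$ be the first coordinate of $\Phi$. Its gradient is smooth, never zero, periodic in $x^{(1)}$, and equal to $e_1$ for $|x^{(2)}|\ge1/4$. By compactness, there is a universal $A_0\ge1$ with
$$A_0^{-1}\le\|\nabla w\|\le A_0,\qquad\|\nabla^2w\|\le A_0. \tag{7}$$
Near $je_1$ we have $w(x)=2j-x^{(1)}$. Hence $w(je_1)=j$ and $\nabla w(je_1)=-e_1$.

**Lemma B.2.** Let $0<\gamma\le G$ and $s=\eta\min\{\gamma,c\}$, and suppose $\gamma\le e(L_0+L_1\gamma)s$. Then there is an admissible $u$ whose noiseless run has $u(x_t)\ge0$ and $\|\nabla u(x_t)\|=\gamma$ for all $t$.

*Proof.* Take $u(x)=\gamma s\,w(x/s)$. By (7), $\gamma/A_0\le\|\nabla u\|\le A_0G$, and
$$\|\nabla^2u\|\le A_0\gamma/s\le eA_0^2(L_0+L_1\|\nabla u\|).$$
The gradient at $tse_1$ is $-\gamma e_1$. By induction, $x_t=tse_1$ and $u(x_t)=t\gamma s$. ∎

If $\omega>0$, the lemma applies with $\gamma=\min\{G,\omega\}$. In the first case of the definition of $\omega$, we have $L_1s\ge1$. In the second case, $L_0s=\min\{\eta L_0\gamma,\eta L_0c\}\ge\gamma$.

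## C Stochastic proofs

### C.1 Preliminaries

**Lemma C.1.** Fix $x$. Put $v=\nabla f(x)$, $g=\|v\|$, $m=\min\{g,c\}$, $\zeta=\nabla f_\xi(x)-v$ and $Y=\mathrm{clip}_c(v+\zeta)$.

(a) If $g\le c/2$, then $\|Y-v\|\le\min\{\|\zeta\|,2c\}$ and $\|\mathbb EY-v\|\le2b$.

(b) For every $g$, we have $\langle v,\mathbb EY\rangle\ge m(g/2-45b)$.

(c) If $c<\infty$, then $\mathbb E\|Y\|^2\le2m^2+2V$, where $V=q(c)c^2\le c\min\{b,c\}$.

*Proof.* (a) Clipping is the projection onto a ball containing $v$, which gives the first bound. Also $\|Y-v-\zeta\|\le\|\zeta\|\mathbf 1\{\|\zeta\|>c/2\}$. The mean of the right side is at most $\min\{\sigma,(2/c)^{p-1}\sigma^p\}\le2b$.

(b) For $g\le c/2$, use (a). For $g>c/2$, we split on the size of the noise, as in Koloskova et al. (2023). If $\|\zeta\|\le g/3$, then $\langle v,v+\zeta\rangle\ge2g^2/3$ and the clipping factor is at least $3m/(4g)$. So $\langle v,Y\rangle\ge mg/2$. Otherwise, $\langle v,Y\rangle\ge-cg\ge-2mg$. This second event has probability at most $\min\{3\sigma/g,(3\sigma/g)^p\}\le18b/g$. Combining the two cases proves the claim.

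(c) We have $\|Y\|\le m+\min\{\|\zeta\|,c\}$ and $\mathbb E\min\{\|\zeta\|,c\}^2\le\min\{c^2,\sigma^pc^{2-p}\}=V$. The bound on $V$ follows by checking $c\le\sigma$ and $c>\sigma$ separately. ∎

**Lemma C.2.** For $\gamma>0$, let $N(\gamma)=\sup_{0<z\le c}q(z)\min\{F,D_\gamma(z)\}$, with $D_\gamma$ from (4).

(a) $N(\gamma)\le\eta(\nu^2+\gamma\nu)$.

(b) If $N(\gamma)\le\eta\gamma^2$, then $\nu\le2\gamma$.

(c) The supremum is attained at $z=\min\{c,z_*\}$, where $D_\gamma(z_*)=F$.

*Proof.* The expression under the supremum equals $\eta\min\{Fq(z)/\eta,\ (L_0+L_1\gamma)a(z)\}$.

(a) By (3), each $z$ satisfies either $Fq(z)/\eta\le\nu^2$, or both $L_0a(z)\le\nu^2$ and $L_1a(z)\le\nu$.

(b) Each $z$ satisfies either $Fq(z)/\eta\le\gamma^2$, or both $L_0a(z)\le\gamma^2$ and $L_1a(z)\le\gamma$.

(c) The function $D_\gamma$ increases continuously from $0$ to $\infty$. The product $qD_\gamma$ is nondecreasing because $p\le2$, while $qF$ is nonincreasing. ∎

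Below, $g_t=\|\nabla f(x_t)\|$, and $\mathbb E_t$ is the expectation given $\xi_0,\dots,\xi_{t-1}$.

### C.2 First part of the proof: short steps (Theorem 3.4)

Write $g=g_t$ and $m=\min\{g,c\}$. Every step has length at most $\eta c\le1/L_1$. Lemmas A.1(a) and C.1 therefore give
$$\mathbb E_tf(x_{t+1})-f(x_t)\le-\eta m(g/2-45b)+\eta^2(L_0+L_1g)(m^2+V).$$
We bound three of the four second-order terms:
$$\eta L_1gm^2\le\frac{mg}8,\qquad\eta L_0m^2\le m\Big(\frac g8+\omega_0\Big),\qquad\eta L_1gV\le\frac{m(g+b)}8.$$
The last bound uses $gV\le mcb$ if $g\le c$, and $gV\le mcg$ if $g>c$. It is the step that removes $\sqrt{\eta cL_1}\,\sigma$ from (2). With $\beta=46b+\omega_0$, we obtain
$$\mathbb E_tf(x_{t+1})-f(x_t)\le-\eta m(g/8-\beta)+\eta^2L_0V.$$

Let $\psi(g)=g\min\{g,c\}$. Considering $g\ge16\beta$ and $g<16\beta$ separately shows that $m(g/8-\beta)\ge(\psi(g)-\psi(16\beta))/16$. Summing over $t$ gives
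$$\frac1T\sum_{t<T}\mathbb E\psi(g_t)\le\frac{16F}{\eta T}+\psi(16\beta)+16\eta L_0V.$$

The function $\chi(y)=\sqrt y+y/c$ is increasing, concave and subadditive, and $g\le\chi(\psi(g))\le2g$. By Jensen's inequality,
$$\frac1T\sum_{t<T}\mathbb Eg_t\le\chi\Big(\frac{16F}{\eta T}\Big)+32\beta+4\sqrt{\eta L_0V}+\frac{16\eta L_0V}c.$$
Finally, $\eta L_0V/c\le\eta L_0\min\{b,c\}\le b+\omega_0$. ∎

### C.3 Second part of the proof: large thresholds (Theorem 3.5)

Normalize $\inf f=0$ and put $\epsilon_0=8b+24\nu'$.

**One step.** Consider a point $x$ with $f(x)\le2F$ and $g=\|\nabla f(x)\|>\epsilon_0$. Let $\ell=L_0+L_1g$. Lemma A.1(b) and the hypotheses give
$$g^2\le4F\ell,\qquad g\le4G\le c/2,\qquad\eta\ell\le\tfrac1{16},\qquad\eta g^2\le f(x)/8. \tag{8}$$

Write the clipped sample as $v+U$ with $v=\nabla f(x)$, and let $x^+$ be the next iterate. Define
$$R=D_g(2\|U\|),\qquad Z=(R-\eta\langle v,U\rangle)\,\mathbf 1\{R\le F\}.$$
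Since $\|v+U\|\le2\max\{g,\|U\|\}$, Lemma A.1(a) gives
$$f(x^+)\le f(x)-\eta g^2-\eta\langle v,U\rangle+\tfrac12D_g(2g)+R.$$
By (8), $\frac12D_g(2g)\le\frac18e^{1/8}\eta g^2\le\frac14\eta g^2$. Therefore
$$f(x^+)\le f(x)-\tfrac34\eta g^2+Z\qquad\text{on }\{R\le F\}. \tag{9}$$

Put $Q=2\eta g\nu'$. We claim that
$$\Pr[R>F]\le\frac{2Q}F,\qquad\mathbb EZ^2\le8FQ,\qquad\mathbb EZ\le\frac{\eta g^2}4. \tag{10}$$
If $\sigma=0$, then $U=0$ and the claim is trivial. Assume $\sigma>0$.

For $z\le2c$, we have $q(z)\le q(z/2)$. Also, $D_g(2z)$ is at most the value of $D_g(z/2)$ computed with $(16L_0,16L_1)$. Lemma C.2(a) and $g\ge\nu'$ thus give
$$q(z)\min\{F,D_g(2z)\}\le Q\qquad(0<z\le2c). \tag{11}$$
Since $1/q(z)\le1+(z/\sigma)^p$, Lemma C.1(a) and (11) yield $\mathbb E\min\{F,R\}\le2Q$. This proves the first part of (10).

By (8), for all $z\ge0$,
$$(\eta gz)^2\le F\,D_g(2z). \tag{12}$$
Hence $Z^2\le(2R^2+2FR)\mathbf 1\{R\le F\}\le4F\min\{F,R\}$. This proves the second part.

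For the third part, define $\bar z$ by $D_g(2\bar z)=F$, so that $\{R>F\}=\{\|U\|>\bar z\}$. If $\bar z\ge2c$, this event is empty. Otherwise, (11) gives $q(\bar z)\le Q/F$. By (8), $Q\le\eta g^2/12<F$, so $q(\bar z)=(\sigma/\bar z)^p$. By (12), $\eta g\bar z\le F$, and so
$$\eta g\,\mathbb E[\|U\|;R>F]\le\eta g\bar z\,(\sigma/\bar z)^p\le Q.$$
In both cases,
$$\mathbb EZ\le\mathbb E\min\{F,R\}+\eta g\|\mathbb EU\|+Q\le3Q+2\eta gb=\frac{\eta g\epsilon_0}4.$$
This completes the proof of (10).

**Stopping.** Let $R_t,Z_t,Q_t$ be these quantities at step $t$, and let $\mu_t=\min_{s\le t}g_s$. Let $\tau$ be the first $t\ge1$ such that $f(x_t)>2F$ or $R_{t-1}>F$. For $\epsilon\ge\epsilon_0$, define
$$I_t^\epsilon=\mathbf 1\{t<\tau,\ \mu_t>\epsilon\},\qquad M_n^\epsilon=\sum_{t<n}I_t^\epsilon\,(Z_t-\mathbb E_tZ_t).$$
The indicator $I_t^\epsilon$ is determined by $\xi_0,\dots,\xi_{t-1}$ and is nonincreasing in $t$. When it equals $1$, (8)–(10) apply at $x_t$. In particular, $M^\epsilon$ is a martingale with bounded increments.

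**The sum of squared gradients.** Let
$$X_n=f(x_0)-\frac\eta2\sum_{t<n}I_t^{\epsilon_0}g_t^2+M_n^{\epsilon_0}.$$
By (9), (10) and induction, $X_t\ge f(x_t)$ whenever $I_t^{\epsilon_0}=1$. We check that $X$ stays nonnegative.

- If $I_t^{\epsilon_0}=1$ and $R_t\le F$, then $X_{t+1}\ge f(x_{t+1})\ge0$.
- If $I_t^{\epsilon_0}=1$ and $R_t>F$, then $Z_t=0$. So $X_{t+1}\ge f(x_t)-\frac34\eta g_t^2\ge0$ by (8) and (10).
- If $I_t^{\epsilon_0}=0$, then $X_{t+1}=X_t$.

Taking expectations in $X_T\ge0$, we find that $S=\sum_{t<T}I_t^{\epsilon_0}g_t^2$ satisfies
$$\mathbb ES\le2F/\eta. \tag{13}$$

**Runs that are not stopped.** Put $\mu=\mu_{T-1}$. If $\tau\ge T$ and $\mu>\epsilon_0$, then $T\mu^2\le S$. Hence
$$\mathbb E[(\mu-\epsilon_0)_+;\ \tau\ge T]\le\sqrt{2F/(\eta T)}. \tag{14}$$

**Runs that are stopped.** Suppose $\tau<T$ and $\mu>\epsilon\ge\epsilon_0$. Then $I_t^\epsilon=1$ exactly for $t<\tau$. One possibility is $R_{\tau-1}>F$. Otherwise, (9) holds at every $t<\tau$, and
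$$M_T^\epsilon=M_\tau^\epsilon\ge f(x_\tau)-f(x_0)>F.$$
A union bound, Chebyshev's inequality and (10) give
$$\Pr[\tau<T,\ \mu>\epsilon]\le\mathbb E\sum_{t<T}I_t^\epsilon\,\frac{2Q_t+8Q_t}F=\frac{20\eta\nu'}F\,\mathbb E\sum_{t<T}I_t^\epsilon g_t.$$
Now integrate over $\epsilon$. Since $\int_{\epsilon_0}^\infty I_t^\epsilon\,d\epsilon\le I_t^{\epsilon_0}g_t$, (13) yields
$$\mathbb E[(\mu-\epsilon_0)_+;\ \tau<T]\le\frac{20\eta\nu'}F\,\mathbb ES\le40\nu'. \tag{15}$$
Adding $\epsilon_0$, (14) and (15) proves the theorem. ∎

### C.4 Combining the two parts (Theorem 3.3)

The lower bound is Theorem 3.1 applied at $(L_0/K,L_1/K)$.

For the upper bound, hats denote quantities evaluated at $(128L_0,128L_1)$. Both $G$ and $\nu$ are nondecreasing in $L_0$ and $L_1$. We always have $\mathcal W\le2G\le2\hat G$. It therefore suffices to show that either $\hat\omega\ge G$, or
$$\mathcal W\lesssim b+\hat\nu+\hat\omega+\sqrt{F/(\eta T)}+F/(\eta cT). \tag{16}$$

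If the first case in the definition of $\hat\omega$ holds, then $\hat\omega=\hat G\ge G$. Assume it does not. Then
$$\eta L_1\min\{c,G\}<\tfrac1{128},\qquad\hat\omega=\begin{cases}128\eta cL_0&\text{if }128\eta L_0\ge1,\\0&\text{otherwise.}\end{cases}$$

**Case $c\ge8G$.** If $128\eta L_0\ge1$, then $\hat\omega\ge c\ge G$. Otherwise $\eta(L_0+L_1G)\le1/64$, and Theorem 3.5 gives (16).

**Case $c<8G$.** Here $\eta cL_1<1/16$, so Theorem 3.4 applies, and $\omega_0\le\hat\omega$.

If $\eta^2c^2L_0\le F$, then both entries of the minimum in (3) at $z=c$ are at least $\sqrt{\eta L_0V}$. So $\sqrt{\eta L_0V}\le\nu$, and (16) follows.

If $\eta^2c^2L_0>F$, then $L_1F\le\eta cL_1\sqrt{L_0F}\le\sqrt{L_0F}$. Consequently,
$$G\le2\sqrt{L_0F}<2\eta cL_0<16\eta L_0G.$$
So $\eta L_0>1/16$ and $\hat\omega=128\eta cL_0\ge G$. ∎

### C.5 Lower bound (Theorem 3.1)

For each of the five summands $X$ in $\mathcal E$, we need an admissible $u$ and an additive noise with the following property: with probability at least $1/2$, the run keeps $u\ge-F/2$ and has gradient norms $\gtrsim\min\{G,X\}$. The theorem then follows from Lemma B.1, applied to the largest summand.

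Appendix B covers $\omega$ and the two terms containing $T$. It remains to treat $b$ and $\nu$. Below, $B$ is a Bernoulli variable with mean $\alpha$, so $\mathbb E|B-\alpha|^p\le2\alpha$.

**The bias.** Suppose $b>0$. We adapt the two-point noise of Koloskova et al. (2023) so as to control the whole trajectory. Let
$$g=\min\{G,b/50\},\quad\alpha=q(c)/50,\quad y=4\alpha c,\quad u(x)=gx^{(1)},\quad\xi=\frac{g+y}\alpha(B-\alpha)e_1.$$
Since $b/q(c)=\max\{\sigma,c\}$, we have $(g+y)/\alpha\le5\max\{\sigma,c\}$. Hence $\mathbb E\|\xi\|^p\le50\alpha\max\{\sigma,c\}^p=\sigma^p$.

If $B=0$, the sample is $-ye_1$. It is not clipped, so $x^{(1)}$ increases by $\eta y$. If $B=1$, then $x^{(1)}$ decreases by at most $\eta c$. Thus $u(x_t)\ge0$ for all $t$, unless some running average of $B_0,B_1,\dots$ exceeds $y/(y+c)$, which is at least $2\alpha$.

The running averages form a nonnegative backward martingale with mean $\alpha$. By Doob's maximal inequality, the exceptional event has probability at most $1/2$. Outside it, the gradient norm equals $g$ at all times.

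**The noise floor: reduction.** Suppose $\nu>0$. Put $\gamma=\min\{G,\nu/4\}$ and $\ell=L_0+L_1\gamma$. Take $z=\min\{c,z_*\}$ from Lemma C.2(c), and set
$$r=\eta z,\qquad H=D_\gamma(z)=\ell r^2e^{L_1r}\le F.$$
Since $\nu>2\gamma$, Lemma C.2(b) gives
$$\eta\gamma^2\le q(z)H. \tag{17}$$
Two cases are covered by earlier instances.

- *Suppose $\gamma>z$.* Then (17) gives $\gamma\le\ell re^{L_1r}$, and $r\le s:=\eta\min\{\gamma,c\}$. If $L_1r\le1$, then $\gamma\le e\ell s$. If $L_1r>1$, then $\gamma\le\gamma L_1r\le\ell s$. So Lemma B.2 applies.
- *Suppose $\gamma r>H$.* By (6), $(\gamma r)^2\le F\ell r^2\le FH$. So $H<F$, which forces $z=c$. Then (17) gives $\gamma\le q(c)c\le b$, and the bias instance applies.

We may therefore assume $\gamma\le z$ and $\gamma r\le H$.

**The staircase.** Let $\delta(y)=\mathrm{dist}(y,r\mathbb Z)$. Define $h$ by $h(0)=0$ and
$$h'(y)=\theta\,\ell\,\delta(y)\,e^{4L_1\delta(y)},$$
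where $\theta>0$ is chosen so that $h(r)=2H$. Then $h'=0$ on $r\mathbb Z$, and $h(y+r)=h(y)+2H$.

On the middle half of $[0,r]$, we have $\delta\ge r/4$. So $2H\ge\theta H/8$, that is, $\theta\le16$. Distinguishing $4L_1\delta\le1$ from $4L_1\delta>1$ gives
$$|h''|\le\theta\ell(1+4L_1\delta)e^{4L_1\delta}\le32e\ell+8L_1h'. \tag{18}$$

Within distance $\frac14\min\{r,1/L_1\}$ of $r/2$, we have $h'\ge\max h'/(2e)$. Therefore
$$\max h'\le8eH\max\{1/r,L_1\}\lesssim G. \tag{19}$$
The last step uses $L_1H\le L_1F\le G$ and, when $L_1r\le1$, the bound $(H/r)^2\le eF\ell\le eG^2$.

**The instance.** Let $g=\gamma/8$ and $\alpha=\eta\gamma^2/(8H)$. By (17), $\alpha\le q(z)/8$. Since $\gamma r\le H$, also $\alpha z\le g$. Set
$$u(x)=(1-\alpha)g\,x^{(1)}-\alpha z\,x^{(2)}+h(x^{(2)}),\qquad\xi=(\alpha-B)(ge_1+ze_2).$$
The noise is centered, and $\mathbb E\|\xi\|^p\le2\alpha(2z)^p\le q(z)z^p\le\sigma^p$.

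At every point, $\|\nabla u\|\ge7g/8\ge\gamma/10$ and $h'\le\|\nabla u\|+g\le3\|\nabla u\|$. Together with (18) and (19), this shows that $u$ is admissible.

**The trajectory.** Suppose $x^{(2)}\in r\mathbb Z$. The sample $\nabla u(x)+\xi$ equals $ge_1$ if $B=0$, and $-ze_2$ if $B=1$. Neither is clipped, because $g\le z\le c$. By induction, $x_t^{(2)}\in r\mathbb Z$ for all $t$.

A step with $B=0$ lowers $u$ by at most $\eta g^2=\alpha H/8$. A step with $B=1$ raises $u$ by $2H-\alpha zr\ge H$. Hence
$$u(x_t)\ge H\,\Sigma_t,\qquad\text{where }\Sigma_t=\sum_{i<t}(B_i-\alpha/8).$$
Since
$$\mathbb Ee^{-2(B-\alpha/8)}=e^{\alpha/4}\big(1-\alpha(1-e^{-2})\big)\le1,$$
the process $e^{-2\Sigma_t}$ is a nonnegative supermartingale. Ville's inequality gives
$$\Pr[\exists t:\ u(x_t)<-F/2]\le e^{-F/H}\le1/e.$$
On the complementary event, every gradient norm is at least $\gamma/10$. ∎

### C.6 Divergence in mean (Proposition 3.2)

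Take $K=4A_0^2$, $s=\eta c/n$ and $f(x)=Fe^{w(x/s)}$, with $w$ from Appendix B.3. Then $f>0$ and $f(0)=F$. By (7), $\|\nabla^2f\|\le(2A_0^2/s)\|\nabla f\|$. Also $L_1/(2K)\le1/s\le L_1/K$. Lemma A.2 shows that $f$ is $(0,L_1)$-smooth.

Let the additive noise equal $\pm ce_1$ with probability $q(c)/2$ each, and $0$ otherwise. It satisfies Assumption 1.2.

At the point $t\eta c\,e_1$, the gradient is $-(F/s)e^{nt}e_1$. If the noise is $-ce_1$, the clipped sample is $-ce_1$ and the next iterate is $(t+1)\eta c\,e_1$. Let $t_0$ be the first $t$ with $(F/s)e^{nt}\ge2c$. From $t_0$ on, all three noise values produce this same step. Hence $x_t=t\eta c\,e_1$ with probability at least $(q(c)/2)^{\min\{t,t_0\}}$, and the bound follows. ∎

### C.7 Proofs of the corollaries

**Corollary 3.6.** The upper bound follows from $g_0\le2G$ and Theorem 3.4, where $\omega_0=0$ and $V\le\sigma^2$.

For the lower bound, use $\min_t\mathbb Eg_t\ge\mathbb E\min_tg_t$ and Theorem 3.3. Dividing $(L_0,L_1)$ by $K$ preserves the step-size condition and changes the claimed expression by a constant factor. It thus suffices to show that
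$$\min\{G,\sqrt{\eta L_0}\,\sigma\}\lesssim b+\nu.$$

If $c\le\sigma$, this holds because $b=\sigma$. Otherwise, take $z=\sigma$ in (3) to get $\nu\ge\min\{\sqrt{F/\eta},\sqrt{\eta L_0}\,\sigma\}$. If the first entry is the smaller one, then $F<\eta^2c^2L_0$. As in Appendix C.4, this gives $G\le2\sqrt{L_0F}\le2\sqrt{F/\eta}\le2\nu$. ∎

**Corollary 3.7.** We first work under the conditions
$$2\epsilon\le\min\{\sigma,G\},\qquad c\ge\sigma^2/\epsilon. \tag{20}$$
Consider the three requirements
$$\text{(i) }N(\epsilon)\le\eta\epsilon^2,\qquad\text{(ii) }\omega=0,\qquad\text{(iii) }T\ge F/(\eta\epsilon^2).$$
A nonzero $\omega$ is at least $\min\{c,G\}>\epsilon$. So by Lemma C.2, $\mathcal E\le\epsilon/2$ implies (i)–(iii), and (i)–(iii) imply $\mathcal E\le5\epsilon$.

Let $T^\circ(\epsilon,L_0,L_1)$ be the least $T$ for which some $\eta$ satisfies (i)–(iii). Theorem 3.3 gives
$$T^\circ(2K\epsilon,L_0/K,L_1/K)\le T^\star(\epsilon)\le T^\circ(\epsilon/(5K),KL_0,KL_1),$$
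where $C$ is chosen so that (20) holds for both triples. Such rescalings change (5) by a constant factor. It remains to show that $T^\circ$ has order (5) under (20).

Put $\ell=L_0+L_1\epsilon$. Requirement (ii) says that $1/\eta>\max\{L_0,L_1\min\{c,G\}\}$. It implies $\eta\ell<2$, and hence
$$\eta\epsilon^2<2\epsilon^2/\ell\le2F\epsilon/G\le F. \tag{21}$$

By Lemma C.2(c), with $z=\min\{c,z_*\}$,
$$N(\epsilon)=\ell\eta^2\min\{z,\sigma\}^2e^{\eta L_1z}.$$
If $z<\sigma$, then $z=z_*$ and $N(\epsilon)=F$. In that case (i) fails by (21), and it still fails with $\sigma$ in place of $\min\{z,\sigma\}$. So, given (ii), requirement (i) is equivalent to
$$\eta\lambda\min\{e^{\eta cL_1},e^y\}\le1,\qquad\text{where }y=\eta L_1z_*.$$
The number $y$ solves $y^2e^y=\kappa$, so it does not depend on $\eta$.

The solution of $ke^k=s$ is $\Theta(\log(1+s))$, uniformly in $s>0$. Therefore $y=\Theta(\log(1+\sqrt\kappa))$, and $e^y=\kappa/y^2$. So (i) says that $1/\eta$ is at least a quantity of order
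$$\min\Big\{\frac{cL_1}{\log(1+cL_1/\lambda)},\ \frac{\lambda\kappa}{\log^2(1+\sqrt\kappa)}\Big\}.$$
This minimum is at least $\lambda\ge L_0$. Combining it with (ii) and (iii) gives (5). Rounding $T$ to an integer costs at most a factor of $2$, by (21). ∎
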